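# Robust convex quadratic constraints with two norm bounds on the factor covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldfarb and Iyengar reduced a robust convex quadratic constraint with matrix $Q=V^TFV$ to second-order cone constraints when the columns of $V$ lie in balls and $\|N^{-1/2}(F-F_0)N^{-1/2}\|\le\eta$. Their estimation model imposes a second bound, $\|F-F_0\|\le\eta$. We show that the reduction cannot be extended to the resulting set. For the spectral norm, the difficulty is governed by an alternation number $\sigma(N)$ of the spectrum of $N$. For every $N$ with $\sigma(N)\ge846$, the remaining data can be chosen so that the constraint has no semidefinite reformulation of any size. Testing the constraint is coNP-hard. It takes polynomial time when $\sigma(N)$ is bounded and $F_0\succeq\eta I$ or $F_0\succeq\eta N$. For suitable data, semidefinite reformulations also fail to exist under the Frobenius norm.

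## 1. Problem formulation

Consider the robust constraint

$$x^TQx\le\nu\quad\text{for all }Q\in\mathcal S \tag{1}$$

in the variables $(x,\nu)\in\mathbb R^n\times\mathbb R$, where

$$\mathcal S=\left\{V^T(F_0+\Delta)V:\ \begin{array}{l}V=V_0+W\in\mathbb R^{m\times n},\ \ \|W_i\|_G\le\rho_i,\ i=1,\dots,n,\\ \Delta=\Delta^T,\ \ \|N^{-1/2}\Delta N^{-1/2}\|\le\eta,\ \ \|\Delta\|\le\eta\end{array}\right\}. \tag{2}$$

Here $G,N\succ0$, $\eta>0$, $W_i$ is the $i$-th column of $W$, and $\|w\|_G^2=w^TGw$. Matrix norms are spectral unless stated otherwise. We assume throughout that

$$F_0\succeq\eta I\quad\text{or}\quad F_0\succeq\eta N, \tag{3}$$

so that every $F_0+\Delta$ is positive semidefinite. Let $R(x)=\max_{Q\in\mathcal S}x^TQx$. A *semidefinite reformulation* of (1) is a description of the epigraph of $R$ as a *spectrahedral shadow*, that is, as a projection of the solution set of a linear matrix inequality. Second-order cone reformulations are a special case.

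Without the bound $\|\Delta\|\le\eta$, (2) is the factorized uncertainty set of Goldfarb and Iyengar, and their Lemma 4 in [10] gives a second-order cone reformulation. The set with both bounds and $G=I$ is the noise model in their equation (72), which they treat as an instance of the same lemma. The second bound may have been included by accident, and deleting it repairs that argument. It is nevertheless a natural requirement, since it adds an absolute error bound to a relative one. We ask whether the lemma can be improved to cover it.

Each part of (2) is easy on its own. If either bound on $\Delta$ is dropped, or if $N-I$ is semidefinite so that one bound implies the other, then the lemma applies. If $V$ is known exactly, conic duality gives a semidefinite reformulation (see [16]). The full set behaves very differently.

Call eigenvalues $\lambda_1,\dots,\lambda_s$ of $N$ an *alternating sequence* if

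$$0<|\log\lambda_1|<\dots<|\log\lambda_s|$$

and the signs of the $\log\lambda_i$ alternate. Let $\sigma(N)$ be the greatest length of such a sequence. Large values are common, even arbitrarily close to $N=I$. For example, if the logarithms of the eigenvalues are drawn independently from a symmetric density, then $\sigma(N)$ has mean $(m+1)/2$. We prove the following.

- Fix a nonempty compact convex semialgebraic set. For every $N$ with $\sigma(N)$ large enough, there are data with $G=I$ for which this set is an affine image of a subdifferential of $R$ (Theorem 1). When $\sigma(N)\ge846$, suitable data rule out every semidefinite reformulation (Corollary 1).
- Testing (1) is coNP-hard, even for $n=1$ and $G=I$. Every rational diagonal $N$ can encode Partition instances with fewer than $\sigma(N)$ numbers. When $N$ is unrestricted, computing $R$ to inverse polynomial relative accuracy is also NP-hard (Theorem 2).
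- Conversely, (1) can be tested in polynomial time when $\sigma(N)$ is bounded (Theorem 3).

The closest earlier hardness results concern intersections of ellipsoids [3] and interval matrices [17]. They use a growing number of bounds on the perturbation, whereas (2) with $n=1$ has three. Problems with a fixed number of ellipsoidal constraints are tractable [2, 4], and some robust least squares problems with two such constraints have exact semidefinite reformulations [13]. Convex semialgebraic sets that are not spectrahedral shadows were first found by Scheiderer [18]. We use an example of Bodirsky, Kummer and Thom [6]. Our main analytic tool is an interpolation theorem of Ameur [1].

Section 2 contains the results and their proofs. Section 3 applies them to two models from [10], and Section 4 states what remains open.

## 2. Uncertainty structures with two norm bounds

Dividing $F_0$, $\Delta$ and $\nu$ by $\eta$, we take $\eta=1$. Let $\mathcal U$ be the set of matrices $\Delta$ allowed in (2), and put

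$$\varphi(w)=\max_{\Delta\in\mathcal U}w^T\Delta w.$$

As shown in [10], $Wx$ ranges over the $G$-ball of radius $\rho^T|x|$. Hence

$$R(x)=\max\{w^TF_0w+\varphi(w):\ \|w-V_0x\|_G\le\rho^T|x|\}. \tag{4}$$

After an orthogonal change of basis, $N=\operatorname{diag}(\lambda_i)$.

### 2.1. The worst-case perturbation

For $\tau\ge0$ define $K_N(\tau,y)=y^TN(N+\tau I)^{-1}y$. For $\tau>0$ this is the quadratic $K$-functional

$$K_N(\tau,y)=\min\{\|y_0\|^2+\tau^{-1}y_1^TNy_1:\ y_0+y_1=y\}.$$

**Lemma 1** (Ameur [1]). *Let $N$ and $M$ be positive definite of orders $m$ and $l$, and let $y\in\mathbb R^m$, $z\in\mathbb R^l$. There is a matrix $T$ with $Ty=z$, $T^TT\preceq I$ and $T^TMT\preceq N$ if and only if $K_M(\tau,z)\le K_N(\tau,y)$ for all $\tau\ge0$.*

This real version follows from the complex one by taking the real part of $T$.

For $M=N^{-1}$, the two matrix inequalities say that $\|T\|\le1$ and $\|N^{-1/2}TN^{-1/2}\|\le1$. Replacing $T$ by $(T+T^T)/2$ preserves these bounds and the value $y^TTy$. Therefore

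$$\varphi(y)=\max\{y^Tz:\ K_{N^{-1}}(\tau,z)\le K_N(\tau,y)\ \text{ for all }\tau\ge0\}. \tag{5}$$

### 2.2. Quadratic upper bounds and their contact sets

With one norm bound, $\varphi$ is a quadratic form. With two, we construct quadratic forms that dominate $\varphi$ and find exactly where they touch it.

Let $r\ge1$. Call $t\in\mathbb R^r$ *admissible* if

$$0<1/t_r<t_1<1/t_{r-1}<t_2<\dots<1/t_1<t_r.$$

The admissible vectors form an open set, which contains the vector with $t_j=2^{4j-2r-1}$. Define

$$P(\lambda)=\prod_{j=1}^r(\lambda+t_j),\qquad \tilde P(\lambda)=\prod_{j=1}^r(1+t_j\lambda),\qquad g_t=\tilde P/P,\qquad D=g_t(N),$$

and

$$\xi_i=\lambda_i+\frac1{\lambda_i},\qquad a_i=\frac{\lambda_i^r(\lambda_i-1/\lambda_i)}{P(\lambda_i)^2}.$$

**Lemma 2.** *For admissible $t$, we have $\varphi(y)\le y^TDy$ for all $y$. Equality holds if and only if*

$$\sum_ia_i\xi_i^jy_i^2=0,\qquad j=0,\dots,r-1, \tag{6}$$

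*and*

$$\sum_i\frac{a_i\xi_i^r}{1+s\xi_i}\,y_i^2\ge0\qquad\text{for all }s\in[0,\tfrac12]. \tag{7}$$

*Proof.* Partial fractions give $g_t(\lambda)=c_0+\sum_jc_j\lambda/(\lambda+t_j)$, where $c_0=g_t(0)>0$ and

$$c_j=\frac{\prod_l(1-t_lt_j)}{-t_j\prod_{l\ne j}(t_l-t_j)}.$$

By admissibility, the numerator and denominator both have sign $(-1)^j$, so $c_j>0$. Also $g_t(1/\lambda)=1/g_t(\lambda)$.

Add the constraints of (5) at $\tau=0,t_1,\dots,t_r$ with weights $c_0,\dots,c_r$. This gives $z^TD^{-1}z\le y^TDy$, and hence

$$2y^Tz\le y^TDy+z^TD^{-1}z\le2y^TDy.$$

The first inequality is strict unless $z=Dy$. Thus $\varphi(y)\le y^TDy$, with equality exactly when $Dy$ is feasible in (5), that is, when

$$\Psi(\tau):=\sum_i\Big(\frac{\lambda_i}{\lambda_i+\tau}-\frac{g_t(\lambda_i)^2}{1+\tau\lambda_i}\Big)y_i^2\ge0\quad\text{for all }\tau\ge0. \tag{8}$$

Suppose equality holds. Then $t$ minimizes $t'\mapsto y^Tg_{t'}(N)y$ over an open set, so the gradient vanishes at $t$. Put $\zeta_j=t_j+1/t_j$. The identity $(1+t_j\lambda_i)(\lambda_i+t_j)=\lambda_it_j(\xi_i+\zeta_j)$ yields

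$$\frac{\partial g_t(\lambda_i)}{\partial t_j}=a_i\prod_{l\ne j}t_l(\xi_i+\zeta_l). \tag{9}$$

The $\zeta_j$ are distinct by admissibility. Hence the products $\prod_{l\ne j}(\xi+\zeta_l)$ span the polynomials in $\xi$ of degree less than $r$, and (6) follows.

It remains to show that (7) and (8) are equivalent when (6) holds. Fix $\tau>0$ with $\tau\ne1$, and let $\zeta=\tau+1/\tau$. The Laurent polynomial

$$\lambda^{-r-1}\big[\lambda(1+\tau\lambda)P(\lambda)^2-(\lambda+\tau)\tilde P(\lambda)^2\big]$$

changes sign under $\lambda\mapsto1/\lambda$. It therefore equals $(\lambda-1/\lambda)S(\lambda+1/\lambda)$ for a polynomial $S$ of degree at most $r$. Substituting $\lambda=-\tau$ gives $S(-\zeta)=\tau(-\tau)^{-r}P(-\tau)^2$.

The coefficient of $y_i^2$ in (8) is $a_iS(\xi_i)/(\tau(\xi_i+\zeta))$. The quotient

$$\frac{S(\xi)-S(-\zeta)(-\xi/\zeta)^r}{\xi+\zeta}$$

is a polynomial in $\xi$ of degree less than $r$. So (6) implies

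$$\Psi(\tau)=\frac{P(-\tau)^2}{(1+\tau^2)^r}\sum_i\frac{a_i\xi_i^r}{\xi_i+\zeta}\,y_i^2.$$

Since $s=1/\zeta$ ranges over $(0,\frac12)$, the equivalence follows by continuity. □

*Remark 1.* The inequality in Lemma 2 is classical interpolation of quadratic norms [7, 8], applied to a self-adjoint mean in the sense of Kubo and Ando [15]. Our constructions depend on the description of the equality case.

Call an index set $I$ a *block* if it indexes an alternating sequence of length $r+1$ whose last term exceeds $1$. Every alternating sequence of length $r+2$ contains a block.

**Lemma 3.** *For a block $I$, the numbers $p_i=1\big/\big(a_i\prod_{l\in I\setminus\{i\}}(\xi_i-\xi_l)\big)$, $i\in I$, are positive and satisfy*

$$\sum_{i\in I}a_i\xi_i^jp_i=0\quad(0\le j<r),\qquad\sum_{i\in I}\frac{a_i\xi_i^rp_i}{1+s\xi_i}=\prod_{i\in I}\frac1{1+s\xi_i}\quad(s\ge0).$$

*Proof.* The $\xi_i$ increase strictly along the sequence. Both $a_i$ and $\prod_{l\ne i}(\xi_i-\xi_l)$ alternate in sign and are positive at the last term, so $p_i>0$. The two sums are the divided differences of order $r$ of $\xi^j$ and of $\xi^r/(1+s\xi)$. The first vanishes. For $s>0$, the second function differs from $(-1/s)^r/(1+s\xi)$ by a polynomial of degree less than $r$, which gives the stated product. The case $s=0$ follows by continuity. □

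### 2.3. Nonexistence of semidefinite reformulations

Let $q_1,\dots,q_r$ be quadratic forms on $\mathbb R^d$. We say that $\mathcal U$ *realizes* them if there are a symmetric matrix $H$ and an injective linear map $A:\mathbb R^d\to\mathbb R^m$ such that $\varphi(w)\le w^THw$ for all $w$, with equality exactly on

$$\{Au:\ q_1(u)=\dots=q_r(u)=0\}.$$

**Lemma 4.** *Let $h$ be $d$ plus the number of distinct monomials $u_\alpha u_\beta$, $\alpha<\beta$, that occur in $q_1,\dots,q_r$. If $\sigma(N)\ge(r+2)h$, then $\mathcal U$ realizes these forms.*

*Proof.* Let $\ell_1,\dots,\ell_h$ be the coordinates $u_\alpha$ together with the sums $u_\alpha+u_\beta$ for these monomials. Write $q_j=\sum_kb_{jk}\ell_k^2$, and choose disjoint blocks $I_1,\dots,I_h$. For each $k$, the Vandermonde system

$$\sum_{i\in I_k}a_i\xi_i^{j-1}\omega_i=b_{jk},\qquad j=1,\dots,r,$$

has a solution. Adding a large multiple of the vector $p$ of Lemma 3, we obtain a solution such that all $\omega_i>0$ and

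$$\sum_{i\in I_k}\frac{a_i\xi_i^r\omega_i}{1+s\xi_i}>0\qquad\text{for all }s\in[0,\tfrac12].$$

Define $(Au)_i=\sqrt{\omega_i}\,\ell_k(u)$ for $i\in I_k$, and set all other coordinates to zero. Then $A$ is injective. For $y=Au$, condition (7) always holds, while (6) reads $q_1(u)=\dots=q_r(u)=0$. By Lemma 2 we may take $H$ to be $D$ plus the orthogonal projection onto $(\operatorname{range}A)^\perp$. □

The Frobenius norm is also allowed in [10]. For that norm we use a particular $N$.

**Lemma 5.** *If both matrix norms in (2) are Frobenius norms, then for any $q_1,\dots,q_r$ there is an $N$ for which $\mathcal U$ realizes them.*

*Proof.* Scale the forms so that $q_j(u)=u^TQ_ju$ with $-I\prec Q_j\prec I$. Let $\mathbb R^m$ be the direct sum of copies of $\mathbb R^d$ indexed by $j=\pm1,\dots,\pm r$, and let $N=e^{2j}I$ on copy $j$. Put $y=N^{1/4}w$ and $E=N^{-1/4}\Delta N^{-1/4}$. Then $w^T\Delta w=y^TEy$, and the two bounds become

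$$\sum_{j,l}e^{\pm(j+l)}\|E_{jl}\|_F^2\le1.$$

Let $p_j=\|y_j\|^2$. Averaging the bounds and applying the Cauchy–Schwarz inequality gives

$$\varphi(w)^2\le\sum_{j,l}p_jp_l\operatorname{sech}(j+l)=\|p^+\|_C^2-\|p^-\|_C^2,$$

where $p^\pm_j=(p_j\pm p_{-j})/2$ and $C_{jl}=\operatorname{sech}(j-l)$. The matrix $C$ is positive definite because sech has a positive Fourier transform.

If $p^-=0$, the Cauchy–Schwarz maximizer $E_{jl}\propto\operatorname{sech}(j+l)\,y_jy_l^T$ gives the same value in both bounds, so it is feasible. Hence $\varphi(w)\le\|p^+\|_C$, with equality if and only if $p^-=0$.

Let $\mathcal L$ be the range of the injective map $y_{\pm j}=(I\pm Q_j)^{1/2}u$. On $\mathcal L$ we have $p^+=\|u\|^2\mathbf 1$ and $p_j^-=q_j(u)$ for $j>0$. For arbitrary $y$, write

$$p^+=\mu\,\mathbf 1/\|\mathbf 1\|_C+p^\perp,$$

with $p^\perp$ being $C$-orthogonal to $\mathbf 1$. Since $C$ has positive entries, $\mu$ is a positive definite quadratic form in $y$. The quadratic map $p^\perp$ vanishes on $\mathcal L$, so $\|p^\perp\|_C=O(\|y\|\operatorname{dist}(y,\mathcal L))$. Thus, for some constant $c$ and all $y\ne0$,

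$$\|p^+\|_C\le\mu+\frac{\|p^\perp\|_C^2}{2\mu}\le\mu+c\operatorname{dist}(y,\mathcal L)^2.$$

Both inequalities are equalities on $\mathcal L$. The form $w^THw=\mu+(c+1)\operatorname{dist}(y,\mathcal L)^2$ has the required property. □

We now use the uncertainty in $V$ to turn a contact set into a set of worst cases.

**Theorem 1.** *For every nonempty compact convex semialgebraic set $\mathcal C$ there is an integer $s(\mathcal C)$ with the following property. Let $\sigma(N)\ge s(\mathcal C)$, and prescribe either $G\succ0$ or a matrix $F_0$ satisfying (3). Then the remaining data in (2) can be chosen, with $n=m+1$ and equal positive radii, so that $\mathcal C$ is an affine image of $\partial R(\mathbf 1)$. For the Frobenius norm, the same conclusion holds for some $N$ depending on $\mathcal C$.*

*Proof.* We first write $\mathcal C$ as a linear image of $\operatorname{conv}Y$, where $Y$ is a compact set defined by equations of degree at most two. By the finiteness theorem [5, Theorem 2.7.2], $\mathcal C$ is a finite union of sets defined by nonstrict polynomial inequalities. Squared slack variables lift these sets to compact real algebraic sets in a common space, and their union is again algebraic. Introducing a variable for each monomial makes its equations quadratic.

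Let $Y=\{u:q_j(1,u)=0,\ j=1,\dots,r\}$, with quadratic forms $q_j(u_0,u)$. Regard the $q_j$ as forms in $(u_0,u,u_*)$, where the new variable $u_*$ occurs in none of them. Lemma 4 defines $s(\mathcal C)$ and supplies $H$ and $A$. For the Frobenius norm we use Lemma 5. Note that $H\succeq\Delta$ for all $\Delta\in\mathcal U$, and in particular $H\succeq0$.

Since $A$ is injective, there are a vector $c\neq0$ and a linear map $\pi$ with

$$c^TA(u_0,u,u_*)=u_0,\qquad\pi A(u_0,u,u_*)=u.$$

Choose the unspecified matrix and $\gamma>0$ so that

$$F_0+H+cc^T=\gamma G. \tag{10}$$

If $G$ is prescribed, take $\gamma$ so large that $F_0\succeq I$. If $F_0$ is prescribed, take $\gamma=1$. Put $y_0=(\gamma G)^{-1}c$ and $\kappa=1-\gamma\|y_0\|_G^2$. Then (10) gives

$$w^T(F_0+\Delta)w=\gamma\|w-y_0\|_G^2+\kappa-(c^Tw-1)^2-w^T(H-\Delta)w. \tag{11}$$

Choose $\varrho>\max_{u\in Y}\|A(1,u,0)-y_0\|_G$, and let

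$$\Omega=\{w=A(1,u,u_*):\ u\in Y,\ u_*\in\mathbb R,\ \|w-y_0\|_G=\varrho\}.$$

For each $u\in Y$, the line $u_*\mapsto A(1,u,u_*)$ meets this sphere. Hence $\pi\Omega=Y$.

Now maximize (11) over $\|w-y_0\|_G\le\varrho$ and $\Delta\in\mathcal U$. The maximum is $\gamma\varrho^2+\kappa$, and the optimal vectors $w$ are exactly the points of $\Omega$. Since $H-\Delta\succeq0$, every optimal pair satisfies $\Delta w=Hw$. Therefore

$$b:=(F_0+\Delta)w=\gamma Gw-c. \tag{12}$$

Take $V_0=[S\ \ 0]$, where $S$ is invertible and $S\mathbf 1=y_0$, and take all $\rho_i=\varrho/(m+1)$. For $x>0$, $R(x)$ is the maximum of the convex quadratics

$$x^T(V_0+e\rho^T)^T(F_0+\Delta)(V_0+e\rho^T)x,\qquad\|e\|_G\le1,\ \Delta\in\mathcal U.$$

By Danskin's theorem, $\partial R(\mathbf 1)$ is the convex hull of the gradients $2(V_0^Tb+(e^Tb)\rho)$ at the optimal pairs. Subtracting the last coordinate of such a gradient from the others gives $2S^Tb$. By (12), one fixed affine map sends each of these gradients to the corresponding $\pi w$. It thus maps $\partial R(\mathbf 1)$ onto $\operatorname{conv}Y$. □

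**Corollary 1.** *Let $\sigma(N)\ge846$, and prescribe either $G$ or $F_0$ as in Theorem 1. The remaining data can be chosen so that (1) has no semidefinite reformulation. For the Frobenius norm, the same holds for a suitable $N$.*

*Proof.* The cone of $5\times5$ copositive matrices is not a spectrahedral shadow [6]. The affine functions that are nonnegative on a spectrahedral shadow form a spectrahedral shadow [19, Corollary 1.9]. Consequently

$$\mathcal C=\operatorname{conv}\{vv^T:\ v\in\mathbb R^5_+,\ \mathbf 1^Tv=1\}$$

is not one. It is a linear image of $\operatorname{conv}Y$, where $Y\subset\mathbb R^{20}$ is defined by the $16$ equations

$$\mathbf 1^Tv=1,\qquad v_i=s_i^2,\qquad X_{ij}=v_iv_j\quad(i<j).$$

Indeed, the diagonal entries are recovered from $v_i^2=v_i-\sum_{j\ne i}v_iv_j$.

After adjoining $u_0$ and $u_*$ there are $22$ variables and $25$ mixed monomials. So the proof of Theorem 1 applies when $\sigma(N)\ge18\cdot47=846$.

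Finally, $\partial R(\mathbf 1)$ is an affine section of the cone of affine functions that are nonnegative on the epigraph of $R$. If that epigraph were a spectrahedral shadow, then $\partial R(\mathbf 1)$ and $\mathcal C$ would be too. □

### 2.4. Hardness

In this subsection $n=1$, $V_0=0$, $\rho_1=1$ and $G=I$. Given a rational $H\succeq0$, take $\gamma=1+\lceil\operatorname{tr}H\rceil$ and $F_0=\gamma I-H\succeq I$. By (4) and homogeneity,

$$R(1)=\gamma-\min_{\|w\|=1}\big(w^THw-\varphi(w)\big). \tag{13}$$

**Theorem 2.** *(a) Given a rational diagonal $N\succ0$ and a Partition instance with at least two and fewer than $\sigma(N)$ numbers, one can compute in polynomial time rational $F_0\succeq I$ and $\nu$ such that $R(1)\le\nu$ if and only if the instance has no solution. In particular, testing (1) is coNP-hard.*

*(b) For some constant $c$, it is NP-hard to approximate $R(1)$ within a factor $1+m^{-c}$, when $N$ and $F_0\succeq I$ are rational inputs.*

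*Proof.* (a) Let the instance have $r+1$ numbers. Take $t_j=2^{4j-2r-1}$ and find a block $I$. Index the numbers as $b_i$, $i\in I$, and scale the vector $p$ of Lemma 3 so that $\sum_ip_i=1$. For unit vectors $w$ put

$$E(w)=\big(w^TDw-\varphi(w)\big)+\sum_{i\notin I}w_i^2+\Big(\sum_{i\in I}\frac{b_iw_i}{\sqrt{p_i}}\Big)^2.$$

All three terms are nonnegative. If $\sum_ib_is_i=0$ for some signs $s_i$, then Lemmas 2 and 3 show that $E$ vanishes at the vector supported on $I$ with $w_i=s_i\sqrt{p_i}$.

Conversely, suppose $E(w)=\varepsilon\le1$. Below, $C$ denotes quantities bounded by $2^{\operatorname{poly}(L)}$, where $L$ is the input length. Let $\chi(t')=w^Tg_{t'}(N)w$. Every $t'$ in the box $|t_j'-t_j|\le t_j/3$ is admissible. On this box, $\chi(t')\ge\varphi(w)\ge\chi(t)-\varepsilon$, and the second derivatives of $\chi$ are bounded by $C$. Taylor's formula with steps $\pm\sqrt\varepsilon\,t_j/3$ gives

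$$|\partial_j\chi(t)|\le C\sqrt\varepsilon,\qquad j=1,\dots,r.$$

(If $\varepsilon=0$, this holds because $t$ is a minimizer.) The indices outside $I$ contribute at most $C\varepsilon$ to these derivatives.

By (9) and Lemma 3, the kernel of the matrix $(\partial g_t(\lambda_i)/\partial t_j)_{j\le r,\,i\in I}$ is spanned by $p$. Appending a row of ones gives an invertible rational matrix of polynomial bit size. It follows that $|w_i^2-p_i|\le C\sqrt\varepsilon$ for $i\in I$.

Hence there are signs $s_i$ with $|w_i/\sqrt{p_i}-s_i|\le C\sqrt\varepsilon$, and so $|\sum_ib_is_i|\le C\sqrt\varepsilon$. The left side is an integer. If no partition exists, then $\min E\ge\varepsilon_0$, where $\varepsilon_0=2^{-\operatorname{poly}(L)}$ for a fixed polynomial.

Round the coefficients $b_i/\sqrt{p_i}$ to rationals so that $E$ changes by at most $\varepsilon_0/4$ on the unit sphere. Polynomially many bits suffice. The rounded function is $w^THw-\varphi(w)$ with $H\succeq0$ rational. Now apply (13) with $\nu=\gamma-\varepsilon_0/2$.

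(b) We reduce from positive one-in-three satisfiability [9]. Given distinct triples from $\{1,\dots,k\}$, the question is whether there are signs with $s_\alpha+s_\beta+s_\kappa=-1$ for every triple $\{\alpha,\beta,\kappa\}$. Set

$$\varepsilon_0=10^{-4}(k+1)^{-6},\qquad B=2(k+1)/\varepsilon_0,\qquad\lambda_i=B^{2i}\quad(i=\pm1,\dots,\pm k).$$

Let $\|w\|=1$, and let $z$ be feasible in (5) for $y=w$. The constraint at $\tau=0$ gives $\|z\|\le1$. At $\tau=B^{2j-1}$, the ratio $\lambda_i/(\lambda_i+\tau)$ is within $1/B$ of the indicator of $i\ge j$. Therefore

$$\sum_{i\ge j}z_{-i}^2\le\sum_{i\ge j}w_i^2+\frac2B\qquad\text{for all }j.$$

Choose $d_i\in[i,i+1]$ and $d_{-i}=1/d_i$ for $i>0$. This sequence is positive and nondecreasing, so summation by parts gives $\sum_iz_i^2/d_i\le\sum_id_iw_i^2+2(k+1)/B$. As in Lemma 2,

$$\varphi(w)\le\sum_id_iw_i^2+\varepsilon_0/2. \tag{14}$$

For $i>0$ put $\delta_i=i+\frac12$, $u_i=w_i$ and $v_i=w_{-i}/\delta_i$. In (14) take $d_i=\delta_i+(v_i^2-u_i^2)/2$. Since $1/(1+h)\le1-h+\frac32h^2$ for $|h|\le\frac13$, we obtain

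$$\varphi(w)\le\sum_{i>0}\delta_i(u_i^2+v_i^2)-\frac14\sum_{i>0}(u_i^2-v_i^2)^2+\frac{\varepsilon_0}2. \tag{15}$$

Define $w^THw=\sum_{i>0}\delta_i(u_i^2+v_i^2)+\Pi(w)$, where

$$\Pi(w)=\sum_{i>0}(u_i-u_1)^2+\sum_{\text{triples}}(v_\alpha+v_\beta+v_\kappa+u_1)^2.$$

If the signs $s_i$ solve the instance, take a unit vector with $u_i=u_1$ and $v_i=s_iu_1$. The matrix whose only nonzero entries are $\Delta_{i,-i}=\Delta_{-i,i}=s_i$ belongs to $\mathcal U$ and satisfies $w^T\Delta w=w^THw$. Thus $R(1)\ge\gamma$.

Suppose there is no solution. For a unit vector $w$, define $e\ge0$ by $e^4=\Pi(w)+\frac14\sum_i(u_i^2-v_i^2)^2$. If $e\le1$, then $|u_i-u_1|\le e$, and $|v_i-s_iu_1|\le3e$ for suitable signs. Some triple has $|s_\alpha+s_\beta+s_\kappa+1|\ge2$, which forces $|u_1|\le5e$. Hence $|u_i|\le6e$, $|v_i|\le8e$, and

$$1=\|w\|^2\le100(k+1)^3e^2.$$

So $e^4\ge\varepsilon_0$ in every case. By (13) and (15), $R(1)\le\gamma-\varepsilon_0/2$. Both $\gamma$ and $1/\varepsilon_0$ are polynomially bounded in $m=2k$, and the result follows. □

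### 2.5. Bounded alternation

The argument in [10] rests on a worst-case $\Delta$ of rank one. The next lemma is its analogue for two bounds. The proof combines two standard techniques: decomposition of nonnegative functions in a Chebyshev system [14], and moment matching on Krylov subspaces [11].

**Lemma 6.** *For every $y$, the value $\varphi(y)$ is attained by a matrix $\Delta\in\mathcal U$ of rank at most $8(3\sigma(N)+1)^3$.*

*Proof.* Suppose first that $N$ and $M=N^{-1}$ have no common eigenvalue, and let $s=\sigma(N)$. Sort the eigenvalues of both matrices together, and cut the list into maximal runs belonging to the same matrix. The entries greater than $1$ form $s$ runs. By symmetry there are at most $2s$ runs in all, and at most $s$ belong to $M$.

Let $z$ be optimal in (5). We may assume $y,z\ne0$. Split $y$ into its spectral components along the runs of $N$, and split $z$ along the runs of $M$. There are $L$ nonzero components in total, with $2\le L\le2s$.

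To a component $v$ of $y$ or of $z$ associate the function $(1+\tau)K_N(\tau,v)$ or $(1+\tau)K_M(\tau,v)$, respectively. In the variable $\theta=\tau/(1+\tau)$, these functions have the form

$$f_l(\theta)=\sum_{\mu\in J_l}\frac{\omega_\mu\,\mu}{(1-\theta)\mu+\theta},\qquad l=1,\dots,L. \tag{16}$$

The sums are finite and nonempty, the weights are positive, and the $J_l\subset(0,\infty)$ are the disjoint intervals spanned by the runs.

*Claim: a nontrivial linear combination of any functions of the form (16) has at most $L-1$ zeros in $[0,1]$, counted with multiplicity.*

With $x=1-1/\mu<1$, the combination is $\sum_xc_x/(1-\theta x)$, where $c\ne0$ has at most $L-1$ sign changes. Suppose it has zeros $\theta_1,\dots,\theta_L$, listed with multiplicity. Then $c$ annihilates the $L$ functions $x^k/(1-\theta x)^{k+1}$, where $\theta$ is in the list and $k$ is less than its multiplicity. These functions are linearly independent, so they span

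$$\Big\{S(x)\Big/\prod_i(1-\theta_ix):\ \deg S\le L-1\Big\}.$$

Choosing $S$ with the sign of $c$ on the support of $c$ gives a contradiction. This proves the claim.

Feasibility of $z$ says that $\psi=\sum_l\pm f_l$ is nonnegative on $[0,1]$, with plus signs for $y$ and minus signs for $z$. The nonnegative functions in the span of the $f_l$ form a closed pointed cone. Thus $\psi$ is a sum of at most $L$ extreme elements $\psi_\alpha$.

Each $\psi_\alpha$ has exactly $L-1$ zeros. If it had fewer, some combination $\psi'$ not proportional to $\psi_\alpha$ would vanish at those zeros to at least the same orders. Then $\psi_\alpha\pm\varepsilon\psi'\ge0$ for small $\varepsilon$, contradicting extremality.

List the zeros of all the $\psi_\alpha$, with multiplicity, as $\theta_1,\dots,\theta_d$, where $d\le L(L-1)$. Let $q(\mu)=\prod_i((1-\theta_i)\mu+\theta_i)$. For each component $v$ of $z$, put

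$$v_0=q(M)^{-1}v,\qquad\mathcal E_v=\operatorname{span}\{v_0,Mv_0,\dots,M^dv_0\}.$$

Let $\mathcal E=\bigoplus_v\mathcal E_v$, and let $\hat M$ be the orthogonal compression of $M$ to $\mathcal E$. Then $\hat M$ is block diagonal, and the spectrum of each block lies in the interval of its run. We have $\hat M^jv_0=M^jv_0$ for $j\le d$. Hence $v=q(\hat M)v_0\in\mathcal E$, and

$$v^T(S/q^2)(\hat M)\,v=v^T(S/q^2)(M)\,v\qquad\text{whenever }\deg S\le2d. \tag{17}$$

Replace $M$ by $\hat M$ in the functions belonging to $z$. The resulting functions $\hat f_l$ again have the form (16). The $k$-th derivative of $\mu/((1-\theta)\mu+\theta)$ with respect to $\theta$ is

$$\frac{k!\,\mu(\mu-1)^k}{((1-\theta)\mu+\theta)^{k+1}}.$$

So, by (17), at a zero of $\psi_\alpha$ of multiplicity $k$, the derivatives of $\hat f_l$ and $f_l$ agree through order $k$.

Let $\hat\psi_\alpha$ be the combination of the $\hat f_l$ with the coefficients of $\psi_\alpha$. It has the same $L-1$ zeros, with the same leading Taylor coefficients, and by the claim it has no others. It is therefore nonnegative. Summing over $\alpha$ gives $K_{\hat M}(\tau,z)\le K_N(\tau,y)$ for all $\tau\geq0$.

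Lemma 1 now provides $T:\mathbb R^m\to\mathcal E$ with $Ty=z$, $T^TT\preceq I$ and $T^TMT\preceq N$. The matrix $(T+T^T)/2$ is optimal, and its rank is at most $2s(d+1)\le8s^3$.

For general $N$, apply this result to $(1+\varepsilon)N$ with $\varepsilon>0$ small. An alternating sequence for $(1+\varepsilon)N$ comes from distinct eigenvalues of $N$ with nondecreasing $|\log\lambda|$. Only the first can equal $1$, and each value of $|\log\lambda|$ occurs at most twice. Terms $2,5,8,\dots$ therefore form an alternating sequence for $N$, so $\sigma((1+\varepsilon)N)\le3\sigma(N)+1$.

The perturbed uncertainty sets decrease to $\mathcal U$ as $\varepsilon\downarrow0$. Any limit point of their low-rank maximizers has the required properties. □

**Theorem 3.** *Fix $s$. For rational data satisfying (3) and $\sigma(N)\le s$, one can decide in polynomial time whether a rational pair $(x,\nu)$ satisfies (1).*

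*Proof.* Let $k=8(3s+1)^3$. By Lemma 6 it suffices to consider $\Delta=U\Sigma U^T$, with $U\in\mathbb R^{m\times k}$ and $\Sigma$ symmetric. Such a matrix belongs to $\mathcal U$ if and only if

$$\Gamma-\Gamma\Sigma\Gamma\Sigma\Gamma\succeq0\qquad\text{for }\Gamma=U^TU\text{ and for }\Gamma=U^TN^{-1}U.$$

By (4), constraint (1) fails exactly when some $(w,U,\Sigma)$ satisfies these conditions together with

$$\|w-V_0x\|_G^2\le(\rho^T|x|)^2,\qquad w^TF_0w+(U^Tw)^T\Sigma(U^Tw)>\nu.$$

Introduce $O(k^2)$ slack variables, writing $X\succeq0$ as $X=ZZ^T$, $a\ge0$ as $a=b^2$, and $a>0$ as $ab^2=1$. Summing the squares of the resulting equations gives one equation $p(\mathcal Q(u))=0$. Here $p$ has bounded degree and $\mathcal Q$ has $O(k^2)$ components, each of degree at most two. Grigoriev and Pasechnik [12] showed that real solvability of such an equation is decidable in polynomial time when the number of components is fixed. □

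## 3. Applications

### 3.1. Robust estimation

The estimator in [10, Section 3.5] minimizes the worst-case error variance along given directions. Its noise covariance ranges over (2) with $G=I$. By Corollary 1, the noise constraints in [10, (76)] need not have any semidefinite reformulation, under either matrix norm.

For the spectral norm, the estimation problem itself is hard even with a scalar state and one measurement. Fix a rational $\eta\in(0,1)$. Let the observation coefficient be $1$ and the nominal prior variance be $1-\eta$, so that the worst prior variance is $1$. The optimal value of [10, (75)] is then

$$\min_{\kappa\in\mathbb R}\big\{(1-\kappa)^2+\kappa^2R(1)\big\}=\frac{R(1)}{1+R(1)}.$$

By Theorem 2, deciding whether this value is at most a given rational number is coNP-hard when the number of noise factors is part of the input.

### 3.2. Robust portfolio selection

For the spectral norm and a confidence parameter $0<\eta'<1$, the factor covariance set in [10, (39)] is a matrix interval. If $F_0$ denotes its midpoint, the interval is

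$$-\eta'F_0\preceq F-F_0\preceq\eta'F_0.$$

Suppose the investor also imposes $\|F-F_0\|\le\eta$. Together with the uncertainty in the loadings, this gives (2) with $N=(\eta'/\eta)F_0$, and (3) holds.

If $\sigma(N)\ge846$, Corollary 1 with $F_0$ prescribed provides nominal loadings and loading ellipsoids for which the variance constraint has no semidefinite reformulation.

The budget constraint $\mathbf 1^Tx=1$ does not remove the obstruction. By homogeneity, $\partial R(\mathbf 1/n)=\partial R(\mathbf 1)/n$, and all these subgradients have the same inner product with $\mathbf 1$. Restricting $R$ to the budget hyperplane therefore changes this subdifferential only by an affine bijection.

## 4. Conclusion

The second-order cone reformulation for factorized uncertainty depends on having a single norm bound on the factor covariance. With a second bound, the worst cases of one robust convex quadratic constraint can encode an arbitrary system of quadratic equations. For the spectral norm, a large alternation number permits this encoding, while a bounded one gives low-rank worst cases and a polynomial-time test.

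Our examples use a specially chosen $F_0$ or $G$ and large radii for the loadings. They do not show that typical data are difficult, and they do not exclude approximation to a fixed relative accuracy. The constant $846$ has not been optimized. We do not know the smallest alternation number at which semidefinite reformulations can fail.
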